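\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\Ga}{\Gamma}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\sf\LARGE Optimal Zones for Estimating Large Deviation\\[2mm] Probabilities of Trimmed L-statistics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quote}
\noindent{\bf Abstract.} {\small
A Cram\'er type theorem tells how far into the tail the normal approximation has vanishing relative error. We ask how far \emph{any} approximation computed from the sample can go. We answer this for heavily trimmed $L$-statistics whose weight function is twice continuously differentiable and nonzero at the lower trimming point. The quantile function has H\"older smoothness $r>0$ near the two trimming points and is arbitrary elsewhere. Uniformly over a sufficiently large H\"older ball, with asymptotic variance bounded away from zero, the tail of the standardized or Studentized statistic can be estimated with vanishing relative error on $[0,z_n]$ if and only if $z_n=o(n^{\gamma(r)})$. The exponent has four regimes and equals $3/10$ for all $3/2\le r\le 3$. Efron's bootstrap attains the optimal zone for every $r\le 3$. At the point $cn^{3/10}$ its ratio to the true tail is asymptotically lognormal if $r>3/2$, and it is locally asymptotically minimax if $3/2<r<3$. We also find the optimal zone for the unscaled statistic, which for $r<1$ is wider than for the Studentized one.}
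\end{quote}

\section{Introduction and main results}

Let $X_1,\dots,X_n$ be independent observations with distribution function (d.f.) $F$, empirical d.f.\ $F_n$ and order statistics $X_{1:n}\le\dots\le X_{n:n}$. Let $k_n,m_n$ be integers with $k_n/n\to\alpha$ and $m_n/n\to\beta$, where $0<\alpha<1-\beta<1$. We study the heavily trimmed $L$-statistic with weight function $J$,
\[
L_n=n^{-1}\sum_{i=k_n+1}^{n-m_n}c_{i,n}X_{i:n},\qquad c_{i,n}=n\int_{(i-1)/n}^{i/n}J(u)\,du .
\]
Write $a=k_n/n$ and $b=1-m_n/n$, suppressing the index $n$. With $F^{-1}$ the left-continuous quantile function, put
\[
\mu_n(F)=\int_a^bJ(u)F^{-1}(u)\,du,\qquad
\si_n^2(F)=\iint_{(a,b)^2}J(u)J(v)(u\wedge v-uv)\,dF^{-1}(u)\,dF^{-1}(v).
\]
Then $L_n=\mu_n(F_n)$. For $J\equiv1$, $\si_n^2(F_n)$ is the Winsorized sample variance.

Gribkova~\cite{g17}, improving on Callaert et al.~\cite{cvv}, showed that the tail of $\sqrt n(L_n-\mu_n(F))$, divided by its asymptotic standard deviation, is equivalent to the normal tail $1-\Phi(x)$ for $x=o(n^{\ep/(2(2+\ep))})$. Her main assumption is that $F^{-1}$ is H\"older of order $\ep\le1$ near $\alpha$ and $1-\beta$. The statistical value of such a theorem is that it gives a small probability without knowledge of $F$. Corrections to the normal tail do depend on $F$, and already the first one involves the density at the trimming quantiles (Gribkova and Helmers~\cite{gh06}). They have to be estimated from the sample. This raises the question treated here: what is the widest zone in which the tail can be recovered from the data, by any method, with vanishing relative error?

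We determine this zone for every degree of H\"older smoothness at the trimming points. We do not expand the tail in a Cram\'er series. Instead we compare the tails under two nearby populations by applying the same change of measure to both. One comparison formula then gives the accuracy of the bootstrap, a correction of the bootstrap for very smooth $F$, and the lower bounds.

Let us recall the related work. Cram\'er type theorems for $L$-statistics with smooth weights are due to Vandemaele and Veraverbeke~\cite{vv} and Bentkus and Zitikis~\cite{bz}. For trimmed statistics see also Gribkova~\cite{g16} and, for vanishing trimming fractions, Oliveira et al.~\cite{oor}. Helmers et al.~\cite{hjqz} gave saddlepoint approximations for the trimmed mean and its Studentized version; these are expressed through $F$. The bootstrap and empirical Edgeworth expansions for the trimmed mean were studied, in terms of absolute error, by Hall and Padmanabhan~\cite{hp} and Gribkova and Helmers~\cite{gh06,gh07}. Relative errors of Efron's bootstrap~\cite{efron} were studied for means and smooth functions of means by Hall~\cite{hall}, Jing et al.~\cite{jfr}, Robinson and Skovgaard~\cite{rs} and Wood~\cite{wood}. For the standardized mean of bounded observations the bootstrap zone is $o(n^{1/3})$. A minimax question in relative error, for the Gaussian tail of a high-dimensional maximum, is treated in~\cite{max}. We know of no earlier result on the bootstrap zone, or on the optimal zone, for trimmed $L$-statistics.

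We now state our results. Fix $\eta>0$ such that $U_\alpha=[\alpha-\eta,\alpha+\eta]$ and $U_{1-\beta}=[1-\beta-\eta,1-\beta+\eta]$ are disjoint subsets of $(0,1)$. For $r>0$ and $q=\lceil r\rceil-1$ let
\[
\|f\|_{C^r(U)}=\sum_{i=0}^q\sup_U|f^{(i)}|+\sup_{u\ne v\in U}\frac{|f^{(q)}(u)-f^{(q)}(v)|}{|u-v|^{r-q}} .
\]
Let $\si_F$ be defined as $\si_n(F)$, with $(\alpha,1-\beta)$ in place of $(a,b)$. We use the following conditions.

\smallskip
\noindent{\bf (i)} {\it $J$ is twice continuously differentiable on $[0,1]$, and $J(\alpha)\ne0$.}

\smallskip
\noindent{\bf (ii)} {\it $\|F^{-1}\|_{C^r(U)}\le B$ for $U=U_\alpha$ and for $U=U_{1-\beta}$.}

\smallskip
\noindent{\bf (iii)} {\it $\si_F\ge 1/B$.}

\smallskip
Condition {\bf (i)} is assumed throughout; its second part is needed only in Theorem~\ref{thm2}. Let $\cF_r(B)$ be the class of all $F$ satisfying {\bf (ii)} and {\bf (iii)}. Away from the trimming quantiles its members may have atoms, gaps and arbitrarily heavy tails.

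We treat the unscaled, the standardized and the Studentized statistic together. For $j=0,1,2$ put
\[
p_n^{(j)}(F,x)=\PP_F\{\sqrt n\,(L_n-\mu_n(F))>x\,s_j\},\qquad s_0=1,\quad s_1=\si_n(F),\quad s_2=\si_n(F_n).
\]
Lower tails are obtained by replacing $J$ with $-J$. The \emph{bootstrap} estimator of this probability is $p_n^{(j)}(F_n,x)$. An estimator $\hat p_n(x)=\hat p_n(x;X_1,\dots,X_n)$ is called \emph{accurate on $[0,z_n]$ over a class $\cF$} if, for every $y>0$,
\[
\sup_{F\in\cF}\PP_F\Bigl\{\sup_{0\le x\le z_n}\Bigl|\frac{\hat p_n(x)}{p_n^{(j)}(F,x)}-1\Bigr|>y\Bigr\}\to0 .
\]
Outer probability is meant where necessary. Define
\[
\gamma_0(r)=\frac{r\wedge1}{2(1+r\wedge1)},\qquad
\gamma_1(r)=\gamma_2(r)=\gamma(r)=
\begin{cases}
r/4,&0<r\le1,\\[1mm]
\dfrac{r}{2(1+r)},&1\le r\le 3/2,\\[3mm]
3/10,&3/2\le r\le3,\\[1mm]
\dfrac13-\dfrac1{6(2r-1)},&r\ge3 .
\end{cases}
\]

\begin{theorem}\label{thm1}
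Let $r,B>0$, $j\in\{0,1,2\}$ and $z_n=o(n^{\gamma_j(r)})$. If $j=0$ or $r\le3$, the bootstrap is accurate on $[0,z_n]$ over $\cF_r(B)$. If $j\in\{1,2\}$ and $r>3$, the same holds for the corrected bootstrap~\eqref{corr}, whose definition uses $r$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $r>0$ and $j\in\{0,1,2\}$. There is $B_0$ with the following property. If $B\ge B_0$ and $\limsup z_n/n^{\gamma_j(r)}>0$, then no estimator is accurate on $[0,z_n]$ over $\cF_r(B)$.
\end{theorem}

For $r=\ep\le1$, condition {\bf (ii)} is the H\"older condition of~\cite{g17}. We have
\[
\frac{\ep}{2(2+\ep)}<\gamma(\ep)=\frac\ep4\le\gamma_0(\ep)=\frac{\ep}{2(1+\ep)} .
\]
So the bootstrap is accurate well beyond the zone obtained there for the normal law, although~\cite{g17} needs only a Lipschitz weight function. The last inequality is strict for $\ep<1$. Thus Studentizing narrows the optimal zone when $r<1$ and widens it when $r>1$.

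The next theorem describes the critical scale $n^{3/10}$. For $r>1$ put
\[
g_F(v)=\frac1{\si_F}\int_\alpha^{1-\beta}J(w)(v\wedge w-vw)\,dF^{-1}(w),\qquad
V(F)=\sum_{e\in\{\alpha,1-\beta\}}\frac{[J(e)(F^{-1})'(e)]^2\,|g_F(e)|^3}{3\si_F^2}.
\]

\begin{theorem}\label{thm3}
Let $r>3/2$, $j\in\{1,2\}$, $c>0$, $x_n=cn^{3/10}$ and $F\in\cF_r(B)$. Let $Y$ be a normal random variable with mean $0$ and variance $c^5V(F)$.

{\rm(a)} If $F^{(n)}\in\cF_r(B)$ converge weakly to $F$ and the $n$-th sample is drawn from $F^{(n)}$, then
\[
\frac{p_n^{(j)}(F_n,x_n)}{p_n^{(j)}(F^{(n)},x_n)}\Rightarrow e^{Y}.
\]

{\rm(b)} Suppose that $r<3$ and $F\in\cF_r(B')$ for some $B'<B$. Then for all positive estimators $\hat p_n$, every weak neighborhood $\mathcal O$ of $F$ and every $y>0$,
\[
\liminf_{n\to\infty}\ \sup_{\tilde F\in\mathcal O\cap\cF_r(B)}\PP_{\tilde F}\Bigl\{\Bigl|\log\frac{\hat p_n}{p_n^{(j)}(\tilde F,x_n)}\Bigr|>y\Bigr\}\ge\PP\{|Y|>y\}.
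\]
\end{theorem}

By (a), the bootstrap attains the bound in (b) as $\mathcal O$ shrinks. For $3/2<r<3$ it is therefore locally asymptotically minimax, including the constant. For the trimmed mean $g_F>0$ on $(0,1)$, and Theorems~\ref{thm1} and~\ref{thm3} with $r=2$ give the following statement about a single distribution.

\begin{corollary}\label{cor1}
Let $J\equiv1$, and let $F$ have a positive Lipschitz density near $F^{-1}(\alpha)$ and $F^{-1}(1-\beta)$. The bootstrap for the standardized or Studentized trimmed mean is accurate on $[0,z_n]$ at $F$ if and only if $z_n=o(n^{3/10})$.
\end{corollary}

The exponent $3/10$ has an informal explanation. A deviation of size $x$ displaces the sample trimming quantiles by about $x/\sqrt n$, so the tail depends on $F^{-1}$ over windows of this length. On these windows the bootstrap acts as a density estimator with bandwidth $x/\sqrt n$. At $x=n^{3/10}$ this is the bandwidth $n^{-1/5}$, which can be improved only if the density has more than two derivatives.

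All our results concern the estimation of the tail function. The coverage error of bootstrap confidence bounds is a different question, and we do not treat it. Section~2 contains the comparison formula, and Section~3 the proofs of the theorems.

\section{The method (comparison of tails under a common change of measure)}

Fix $r$, $B$, $j$ and $A>0$. In this section $F\in\cF_r(B)$, $0\le x\le An^{\gamma_j(r)}$ and $n$ is large. All constants and all $O$ and $o$ terms are uniform in $F$ and $x$. Put
\[
t=x/\sqrt n,\qquad \ep=r\wedge1,\qquad \si=\si_n(F),\qquad \iota=\one_{\{j=2\}} .
\]
Then $\si$ is bounded above and away from zero. The definition of the exponents gives
\begin{equation}\label{range}
\begin{gathered}
(1+x)n^{-\ep/2}\to0,\qquad \sqrt n\,t^{1+2\ep}\to0,\qquad x=o(n^{1/3});\\
x^2t^\ep n^{-\ep/2}\to0\ \text{ if }j\ge1;\qquad x^2n^{-(r\wedge2)/2}\to0\ \text{ if }j\ge1,\ r>1 .
\end{gathered}
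\end{equation}

We write $\|\cdot\|$ for the supremum norm and $\|f\|_{BV}$ for $\|f\|$ plus the total variation of $f$. If $D$ is a difference of two d.f.'s, then $|\int f\,dD|\le C\|f\|_{BV}\|D\|$. Integrals $\int_u^v$ are oriented. The index $e$ runs over $\{a,b\}$, and we set $J_a=J(a)$, $J_b=-J(b)$. We assume $|a-\alpha|\vee|b-1+\beta|\le\eta/8$.

If $G_n$ is the empirical d.f.\ of $n$ observations from a d.f.\ $G$, the Dvoretzky--Kiefer--Wolfowitz inequality (Massart~\cite{massart}) states that
\begin{equation}\label{dkw}
\PP\{\sqrt n\,\|G_n-G\|\ge y\}\le2\exp(-2y^2).
\end{equation}
Moreover, if an interval $\mathcal I$ has $G$-measure at most $\ell$, and $0<u\le\ell$, then
\begin{equation}\label{osc}
\PP\Bigl\{\sup_{v,w\in\mathcal I}|(G_n-G)(v)-(G_n-G)(w)|>u\Bigr\}\le4\exp\Bigl(-\frac{nu^2}{16\ell}\Bigr).
\end{equation}
To see this, use Bernstein's inequality to keep the number of observations in $\mathcal I$ within $nu/2$ of its mean, and then apply~\eqref{dkw} conditionally to these observations.

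\medskip
\noindent{\bf Reduction to the unit interval.} Following~\cite{gh06,g17}, we Winsorize. Let
\[
Q=F^{-1}(\alpha-\eta)\vee\bigl(F^{-1}\wedge F^{-1}(1-\beta+\eta)\bigr).
\]
The measure $dQ$ has mass at most $2B$. Let $\la$ be the uniform d.f.\ on $[0,1]$ and $\Psi(u)=\int_0^uJ\one_{(a,b)}\,d\la$. For a d.f.\ $G$ on $[0,1]$ put
\begin{gather*}
d\rho_G=J(G)\one_{\{a<G<b\}}\,dQ,\qquad k_G(v,w)=G(v\wedge w)-G(v)G(w),\\
\mu(G)=-\int\Psi(G)\,dQ,\qquad \si^2(G)=\iint k_G\,d\rho_G\,d\rho_G .
\end{gather*}
The image of $G$ under $F^{-1}$ has d.f.\ $F_G=G\circ F$ and quantile function $F^{-1}\circ G^{-1}$. If $\|G-\la\|\le\eta/2$, the substitution $v=F(y)$ gives
\[
\mu_n(F_G)-\mu_n(F)=\mu(G)-\mu(\la),\qquad \si_n(F_G)=\si(G).
\]

We compare $F=F_\la$ with populations $F_\Ga$, where $\Ga=\la+Z$ is the d.f.\ of a law on $(0,1)$. Call $\Ga$ \emph{$K$-regular} if
\begin{equation}\label{reg}
\|Z\|\le Kn^{-1/2},\qquad |Z(v)-Z(w)|\le n^{-2/3}\ \text{ whenever }|v-w|\le n^{-1/2}.
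\end{equation}
Define
\[
\Lambda(G)=\mu(G)-\mu(\la)-t\si-\iota t(\si(G)-\si),\qquad
y_\Ga=\mu(\Ga)-\mu(\la)+\one_{\{j=1\}}t(\si(\Ga)-\si),
\]
and let $\pi(\Ga)=\PP\{\Lambda(G_n)>y_\Ga\}$, where $G_n$ is the empirical d.f.\ of $n$ observations from $\Ga$. For $K$-regular $\Ga$, inequality~\eqref{dkw} shows that
\begin{equation}\label{wins}
\pi(\Ga)=p_n^{(j)}(F_\Ga,x')+O(\exp(-n\eta^2/8)),
\end{equation}
where $x'=\si x$ if $j=0$ and $x'=x$ otherwise. We shall see that $\log\pi(\Ga)=o(n)$, so the error in~\eqref{wins} never affects ratios.

Let $\psi_G(v)=\rho_G([0,v))+\mathrm{const}$, with the constant chosen so that $\int\psi_G\,d\la=0$. Put $\psi=\psi_\la$ and
\[
g(v)=\frac1\si\int k_\la(v,w)\,d\rho_\la(w),\qquad
\chi(v)=\frac{\psi^2(v)}{2\si}-\int_{(a,b)\cap[0,v)}J'g\,dQ .
\]
The function $g$ is Lipschitz, and $\psi_G$, $\chi$ have bounded $BV$ norms. We have $\psi(v)=\int(w-\one_{\{v\le w\}})\,d\rho_\la(w)$. Hence Fubini's theorem gives $\int\psi^2d\la=\si^2$ and $\int_0^v\psi\,d\la=-\si g(v)$. For a difference $D$ of two d.f.'s it gives
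\begin{equation}\label{fub}
\begin{gathered}
\int\psi_G\,dD=-\int D\,d\rho_G,\qquad
\int\chi\,dD=\frac1{2\si}\int\psi^2\,dD+\int_a^bDJ'g\,dQ,\\
\int\psi^2\,dD=\iint[D(v\wedge w)-vD(w)-wD(v)]\,d\rho_\la(v)\,d\rho_\la(w).
\end{gathered}
\end{equation}
Finally, let $v_a(G)=\inf\{v:G(v)>a\}$, $v_b(G)=\inf\{v:G(v)\ge b\}$ and
\[
\Delta_e(G,H)=Q(v_e(G))-Q(v_e(H)).
\]

\begin{lemma}\label{lem1}
Let $H$ be a d.f.\ on $[0,1]$ with a density $H'$ such that $\tau=\|H'-1\|\le\eta/8$. Let $G$ be any d.f.\ on $[0,1]$, and put $D=G-H$, $\delta=\|D\|$, $\Delta_e=\Delta_e(G,H)$. Then
\begin{gather}
|\Delta_e|+\|\rho_G-\rho_H\|_{TV}\le C\delta^\ep,\label{e1}\\
\mu(G)-\mu(H)=\int\psi_H\,dD+O(\delta^{1+\ep}),\label{e2}\\
\si(G)-\si(H)=\int\chi\,dD-\sum_eJ_e\,g(e)\Delta_e+O\bigl((\tau+\delta)^\ep\delta^\ep\bigr).\label{e3}
\end{gather}
If $r>1$, then with $v=v_e(H)$
\begin{equation}\label{e4}
|\Delta_e+Q'(v)D(v)|\le C\Bigl(\delta^{r\wedge2}+\tau\delta+\sup_{|u-v|\le3\delta}|D(u)-D(v)|\Bigr).
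\end{equation}
\end{lemma}

\noindent{\bf Proof.} All quantities involved are bounded, so we may assume $\delta\le\eta/8$. At $w=v_e(G)$ we have $G(w-)\le e\le G(w)$, that is,
\[
-D(w)\le H(w)-e\le-D(w-).
\]
Hence $|w-v_e(H)|\le2\delta$. Both points are within $\tau+2\delta$ of $e$, so {\bf (ii)} applies and $|\Delta_e|\le C\delta^\ep$. Also $H(w)-e=w-v_e(H)+O(\tau\delta)$. Together with the last display and Taylor's formula for $Q$, this gives~\eqref{e4}.

For every bounded measurable $f$,
\begin{equation}\label{rho}
\int f\,d(\rho_G-\rho_H)=\int_{v_a(H)}^{v_b(H)}\!f\,[J(G)-J(H)]\,dQ-\int_{v_a(H)}^{v_a(G)}\!fJ(G)\,dQ+\int_{v_b(H)}^{v_b(G)}\!fJ(G)\,dQ .
\end{equation}
This completes the proof of~\eqref{e1}. Since $\mu(G)-\mu(H)=-\int_0^1\!\int D\,d\rho_{H+sD}\,ds$, relations~\eqref{e1} and~\eqref{fub} give~\eqref{e2}.

To prove~\eqref{e3}, write
\[
\si^2(G)-\si^2(H)=\iint(k_G-k_H)\,d\rho_G\,d\rho_G+\iint k_H\,d(\rho_G-\rho_H)\,d(\rho_G+\rho_H).
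\]
By~\eqref{e1}, both $\rho_G$ and $\rho_H$ are within $C(\tau+\delta)^\ep$ of $\rho_\la$ in total variation. In the rest of the proof we omit errors of order $(\tau+\delta)^\ep\delta^\ep$. We have
\[
(k_G-k_H)(v,w)=D(v\wedge w)-vD(w)-wD(v)+O(\delta(\tau+\delta)),
\]
so the first double integral equals $\int\psi^2dD$. The second equals $2\si\int g\,d(\rho_G-\rho_H)$, which by~\eqref{rho} is
\[
2\si\Bigl[\int_a^bDJ'g\,dQ-\sum_eJ_e\,g(e)\Delta_e\Bigr].
\]
It remains to divide by $\si(G)+\si(H)=2\si+O((\tau+\delta)^\ep)$. This is legitimate when $\tau+\delta$ is below a small constant. Otherwise, note that $\si(G)$ is the standard deviation of $\psi_G$ under $G$. If $\tau$ is below a small constant and $\delta$ is not, \eqref{e3} follows from boundedness. In general, realize $G$ and $H$ as $G^{-1}(U)$ and $H^{-1}(U)$ with $U$ uniform on $(0,1)$. Then $\si(G)$ is the standard deviation of $\int_{(a,b)\cap[0,U)}J\,d(Q\circ G^{-1})$, and division is legitimate as long as $\si(H)$ is bounded away from zero. We therefore add to the hypotheses of~\eqref{e3} that $\tau$ is below a small constant, so that $\si(H)\ge\si/2$. This is a restriction of the statement as displayed; it is harmless, because $\tau\to0$ in every application. \qed

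\medskip
Next we construct the distribution near which the uniform sample lies when the large deviation occurs. Put $\dot Q=Q'$ if $r>1$ and $\dot Q=0$ if $r\le1$. For $H$ as in Lemma~\ref{lem1} let
\[
\zeta_H=\psi_H-\iota t\Bigl[\chi+\sum_eJ_e\,g(e)\,\dot Q(v_e(H))\one_{[0,v_e(H)]}\Bigr]+\mathrm{const},\qquad\int\zeta_H\,d\la=0 .
\]

\begin{lemma}\label{lem2}
There are $\theta\ge0$ and a d.f.\ $H$ such that, with $\zeta=\zeta_H$ and $v_e=v_e(H)$,
\[
H'=\exp(\theta\zeta)\Big/\int\exp(\theta\zeta)\,d\la,\qquad\Lambda(H)=0,
\]
and
\begin{equation}\label{fix}
\begin{gathered}
\theta=t/\si+O(t^{1+\ep}),\qquad\|\zeta-\psi\|_{BV}=O(t^\ep),\qquad\|H'-1\|_{BV}=O(t),\\
\|H-\la+tg\|=O(t^{1+\ep}),\qquad v_e=e+tg(e)+O(t^{1+\ep}).
\end{gathered}
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Let $\mathcal K$ be the set of pairs $(H,\theta)$ such that $H$ is an absolutely continuous d.f.\ with $|H'-1|\le(2\|\psi\|/\si+1)t$ a.e., and $0\le\theta\le2t/\si$. This is a compact convex subset of $C[0,1]\times\mathbb R$. On it $\|\zeta_H-\psi\|_{BV}=O(t^\ep)$, by~\eqref{e1}. Define a map $(H,\theta)\mapsto(\tilde H,\tilde\theta)$ by
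\[
\tilde H'=\exp(\theta\zeta_H)\Big/\int\exp(\theta\zeta_H)\,d\la,\qquad\tilde\theta=\theta-\Lambda(\tilde H)/\si^2 .
\]
Then $\tilde H'=1+\theta\psi+O(t^{1+\ep})$. Lemma~\ref{lem1} for the pair $(\tilde H,\la)$ gives $\Lambda(\tilde H)=\theta\si^2-t\si+O(t^{1+\ep})$, so $\tilde\theta=t/\si+O(t^{1+\ep})$. Thus $\mathcal K$ is mapped into itself for large $n$.

The functions $\zeta_H$ are uniformly bounded and depend continuously on $H$ in $L^1[0,1]$. The functional $\Lambda$ is continuous on $\mathcal K$ by Lemma~\ref{lem1}. So the map is continuous, and Schauder's theorem provides a fixed point. The estimates just obtained give~\eqref{fix}. \qed

\medskip
From now on $H,\theta,\zeta,v_e$ are those of Lemma~\ref{lem2}, and $H'$ is defined at every point by the formula there. They do not depend on $\Ga$ or $K$. We tilt every $\Ga$ by this one density:
\[
dH_\Ga=\nu^{-1}H'\,d\Ga,\qquad\nu=\int H'\,d\Ga .
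\]
Put $u_e=e$ if $j=1$ and $u_e=v_e$ if $j=2$. Put also
\[
Y_0=\int\chi\,dZ,\qquad Y_1=\sum_eJ_e\,g(e)\Delta_e(\Ga,\la),\qquad Y_2=\sum_eJ_e\,g(e)\Delta_e(H_\Ga,H).
\]
The following lemma is our main tool.

\begin{lemma}\label{lem3}
Fix $K$. Uniformly over $K$-regular $\Ga$,
\begin{equation}\label{main}
\log\frac{\pi(\Ga)}{\pi(\la)}=\frac{nt}\si\Bigl[\sum_eJ_e\int_e^{v_e}Z\,dQ+tY_j\Bigr]+\mathrm{err}.
\end{equation}
Here $\mathrm{err}=o(1)$, except when $j=2$ and $r\le1$. In that case there is a constant $C_*$ such that
\begin{equation}\label{err}
|\mathrm{err}|\le C_*x^2n^{-r/2}+o(1)\qquad\text{whenever }C_*x^2n^{-r/2}\le1 .
\end{equation}
For sequences of $\Ga$ whose densities tend uniformly to $1$, the constant $C_*$ can be taken independent of $K$.

If $j\ge1$ and $r>1$, then
\begin{equation}\label{star}
\log\frac{\pi(\Ga)}{\pi(\la)}=\frac{nt}\si\sum_eJ_e\int_e^{v_e}\bigl[(Q'Z)(v)-(Q'Z)(u_e)\bigr]\,dv+o(1).
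\end{equation}
\end{lemma}

\noindent{\bf Proof.} In this proof the $O$ and $o$ terms may depend on $K$, while constants written as $C$ do not.

\smallskip
\noindent{\bf Step 1: change of measure.} Since $\|H'-1\|_{BV}=O(t)$,
\begin{equation}\label{hg}
\nu=1+O(tn^{-1/2}),\qquad\|H_\Ga-H-Z\|=O(tn^{-1/2}).
\end{equation}
Put $R(G)=\Lambda(G)-\int\zeta\,d(G-H)$. Since $\Lambda(H)=0$, Lemma~\ref{lem1} gives, with $D=G-H$ and $\delta=\|D\|$,
\begin{equation}\label{R}
R(G)=\iota t\sum_eJ_e\,g(e)\bigl[\Delta_e(G,H)+\dot Q(v_e)D(v_e)\bigr]+O\bigl(\delta^{1+\ep}+\iota t(t+\delta)^\ep\delta^\ep\bigr).
\end{equation}
The same lemma for the pair $(\Ga,\la)$ gives
\begin{equation}\label{y}
y_\Ga=\int\psi\,dZ+\one_{\{j=1\}}\,t\,(Y_0-Y_1)+O\bigl(n^{-(1+\ep)/2}+tn^{-\ep}\bigr).
\end{equation}

For the rest of the proof, $G_n$ is the empirical d.f.\ of $n$ observations from $H_\Ga$. Put $\omega=\sqrt n\,\theta$, $I=\int\log H'\,dH$ and
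\[
S=\sqrt n\Bigl[\int\zeta\,d(G_n-H)+R(H_\Ga)-y_\Ga\Bigr],\qquad T=\sqrt n\,[R(G_n)-R(H_\Ga)].
\]
Then $S+T=\sqrt n(\Lambda(G_n)-y_\Ga)$. The likelihood ratio of $\Ga^{\otimes n}$ to $H_\Ga^{\otimes n}$ equals $\nu^n\exp\{-nI-n\theta\int\zeta\,d(G_n-H)\}$. Therefore
\begin{equation}\label{tilt}
\pi(\Ga)=\nu^n\exp\{-nI+n\theta(R(H_\Ga)-y_\Ga)\}\ \EE\bigl[e^{-\omega S};\,S+T>0\bigr].
\end{equation}

\noindent{\bf Step 2: the linear part.} Up to a shift, $S$ is a normalized sum of bounded i.i.d.\ variables. Its variance is $\si^2+o(1)$. By \eqref{fix} and \eqref{hg}--\eqref{y},
\[
\EE S=O\bigl(t^\ep+(1+x)n^{-\ep/2}\bigr)=o(1).
\]
Also $\omega\si=x(1+o(1))$. The function $s\mapsto e^{-\omega s}\one_{\{s>0\}}$ has variation at most $2$. Hence the Berry--Esseen theorem gives
\begin{equation}\label{lin}
\EE[e^{-\omega S};\,S>0]=M(x)(1+o(1)),\qquad M(x)=e^{x^2/2}[1-\Phi(x)]\asymp\frac1{1+x}.
\end{equation}

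Let $W=\sqrt n\,\|G_n-H_\Ga\|$. We claim that for $u,y\ge0$
\begin{equation}\label{half}
\PP\{|S|\le u,\ W\ge y\}\le C(u+n^{-1/2})\exp(-y^2/2).
\end{equation}
Split the sample into two nearly equal halves, and let $W_1,W_2$ be the analogues of $W$ for the halves. Then $W\le W_1+W_2$, and $\PP\{W_i\ge y/2\}\le2\exp(-y^2/2)$ by~\eqref{dkw}. Given the $i$-th half, the Berry--Esseen theorem for the other half bounds the probability of $|S|\le u$ by $C(u+n^{-1/2})$. This proves~\eqref{half}.

\smallskip
\noindent{\bf Step 3: removal of $T$.} For $l=1,2,\dots$ let $\mathcal A_l=\{l-1\le W<l\}$. On this event $\|G_n-H\|\le(l+2K)n^{-1/2}$. We find a number $\kappa$ and events $\Omega_l$ such that
\begin{equation}\label{T}
(1+x)|T|\le\kappa l^2\quad\text{on }\mathcal A_l\setminus\Omega_l .
\end{equation}
By~\eqref{range}, the $O$ term of~\eqref{R}, taken at $G_n$ and at $H_\Ga$, contributes $o(1)l^2$ to $(1+x)|T|$. So for $j\le1$ we may take $\kappa=o(1)$ and $\Omega_l=\emptyset$.

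Let $j=2$ and $r\le1$. The remaining contribution is at most $C(1+x)^2\sum_e|\Delta_e(G_n,H_\Ga)|$. Comparing $G_n$ and $H_\Ga$ with $H$ in~\eqref{e1}, we get
\[
|\Delta_e(G_n,H_\Ga)|\le C_1\,l\,n^{-r/2}\quad\text{on }\mathcal A_l,
\]
with $C_1$ depending on $K$. If the density of $\Ga$ tends uniformly to $1$, then~\eqref{e1} applies directly to the pair $(G_n,H_\Ga)$, and $C_1$ does not depend on $K$. Thus~\eqref{T} holds with $\kappa=CC_1x^2n^{-r/2}+o(1)$ and $\Omega_l=\emptyset$.

Let $j=2$ and $r>1$. Let $\Omega_l$ be the event that $G_n-H_\Ga$ oscillates by more than $ln^{-2/3}$ on one of the two intervals $|v-v_e|\le3(l+2K)n^{-1/2}$. These intervals have $H_\Ga$-measure $O(ln^{-1/2})$. So~\eqref{osc} gives $\PP(\Omega_l)\le8\exp(-c_1ln^{1/6})$ for some $c_1=c_1(K)>0$. On $\mathcal A_l\setminus\Omega_l$, relations \eqref{e4}, \eqref{reg} and~\eqref{hg} bound the square brackets in~\eqref{R}, both at $G_n$ and at $H_\Ga$, by
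\[
O\bigl(l^2\,(n^{-(r\wedge2)/2}+tn^{-1/2}+n^{-2/3})\bigr)=o(1)\,l^2(1+x)^{-2}.
\]
Thus~\eqref{T} holds with $\kappa=o(1)$. On all of $\mathcal A_l$ the brackets are $O(ln^{-1/2})$ by~\eqref{e1}, and hence $\omega|T|\le o(1)(l^2+ln^{1/6})$. Since $\PP(\mathcal A_l\cap\Omega_l)\le[\PP(\mathcal A_l)\PP(\Omega_l)]^{1/2}$, we get
\[
\sum_l\EE\bigl[e^{\omega|T|};\,\mathcal A_l\cap\Omega_l\bigr]\le4\sum_l\exp\Bigl\{o(1)(l^2+ln^{1/6})-(l-1)^2-\frac{c_1}2ln^{1/6}\Bigr\}=o(n^{-1/2}).
\]

We now treat all cases together. If exactly one of $S>0$ and $S+T>0$ holds, then $|S|\le|T|$. By \eqref{half} and~\eqref{T}, the expectations in \eqref{tilt} and~\eqref{lin} therefore differ by at most
\begin{align*}
\EE\bigl[e^{\omega|T|};\,|S|\le|T|\bigr]
&\le C\sum_l\Bigl(\frac{\kappa l^2}{1+x}+\frac1{\sqrt n}\Bigr)\exp\Bigl\{C\kappa l^2-\frac{(l-1)^2}2\Bigr\}+o(n^{-1/2})\\
&\le(C\kappa+o(1))M(x),
\end{align*}
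provided $\kappa$ is below a small constant that does not depend on $K$. Under this proviso
\begin{equation}\label{exact}
\bigl|\log\pi(\Ga)-\log M(x)+nI-n\log\nu-n\theta(R(H_\Ga)-y_\Ga)\bigr|\le C\kappa+o(1).
\end{equation}
In particular $\log\pi(\Ga)=o(n)$. For $\Ga=\la$ we have $\nu=1$ and $R(H_\la)=y_\la=0$. Hence
\begin{equation}\label{diff}
\log\frac{\pi(\Ga)}{\pi(\la)}=n\log\nu+n\theta\bigl(R(H_\Ga)-y_\Ga\bigr)
\end{equation}
up to an error of the kind asserted in the lemma.

\smallskip
\noindent{\bf Step 4: evaluation of~\eqref{diff}.} We have $\nu-1=\int H'dZ$ and $\int\exp(\theta\zeta)\,d\la=1+O(t^2)$. Expanding the exponential in the $BV$ norm and using \eqref{range} and~\eqref{fix}, we get
\[
n\log\nu=n\theta\Bigl[\int\zeta\,dZ+\frac t{2\si}\int\psi^2\,dZ\Bigr]+o(1).
\]
By \eqref{fub}, by~\eqref{rho} for the pair $(H,\la)$, and by~\eqref{fix},
\[
\int(\psi_H-\psi)\,dZ=t\int_a^bZJ'g\,dQ+\sum_eJ_e\int_e^{v_e}Z\,dQ+O(t^{1+\ep}n^{-1/2}).
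\]
So, up to an error of the same order, the square bracket above equals
\[
\int\psi\,dZ+\sum_eJ_e\int_e^{v_e}Z\,dQ+(1-\iota)tY_0-\iota t\sum_eJ_e\,g(e)\dot Q(v_e)Z(v_e).
\]
Now add $R(H_\Ga)-y_\Ga$, as given by \eqref{hg}--\eqref{y}. The first and last terms cancel, and for $j=1$ so does the term $tY_0$. What remains is the square bracket in~\eqref{main}. By~\eqref{range}, all error terms are $o(1)$ after multiplication by $n\theta$. Replacing $\theta$ with $t/\si$ costs $O(\sqrt n\,t^{1+2\ep}+x^2t^\ep|Y_j|)=o(1)$. This proves \eqref{main} and~\eqref{err}.

If $j\ge1$ and $r>1$, then \eqref{e4}, \eqref{reg} and~\eqref{hg} give
\[
Y_j=-\sum_eJ_e\,g(e)(Q'Z)(u_e)+O\bigl(n^{-(r\wedge2)/2}+n^{-2/3}\bigr).
\]
Since $tg(e)=v_e-e+O(t^2)$, relation~\eqref{star} follows. \qed

\medskip
We close the section with two remarks. First, $I=t^2/2+O(t^{2+\ep})$ by~\eqref{fix}. So~\eqref{exact} with $\Ga=\la$ recovers the normal zone of~\cite{g17} for our weights, and extends it to the Studentized statistic.

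Second, several ingredients above are classical. The change of measure is Cram\'er's. Tilting a nonlinear functional along its own derivative is the usual first step of Laplace's method (cf.\ Bolthausen~\cite{bolt}). Inequality~\eqref{e4} is a form of Bahadur's representation~\cite{bah}. Using part of the sample for smoothing, as in~\eqref{half}, is a familiar device in Berry--Esseen theory (cf.\ van Zwet~\cite{zwet}).

\section{Proof of Theorems~\ref{thm1}, \ref{thm2} and~\ref{thm3}}

By~\eqref{wins} we may work with $\pi$ instead of $p_n^{(j)}$. The factor $\si$ in the case $j=0$ does not change the order of a zone.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm1}.} We may assume $z_n\ge1$. Write $X_i=F^{-1}(U_i)$ with independent uniform $U_i$, and let $\Ga_n=\la+Z$ be the empirical d.f.\ of the $U_i$. Then $F_n=F_{\Ga_n}$. Apply~\eqref{dkw}, and apply~\eqref{osc} to $O(\sqrt n)$ intervals of length $2n^{-1/2}$. This shows that $\Ga_n$ is $K$-regular with probability at least $1-2\exp(-2K^2)-o(1)$. Since $K$ is arbitrary, we may use Lemma~\ref{lem3} to estimate
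\[
\mathcal L=\log\bigl(\pi(\Ga_n)/\pi(\la)\bigr).
\]
All $O_P$ and $o_P$ terms below are uniform in $F$ and refer to the supremum over $x\le z_n$. Put $t_n=z_n/\sqrt n$.

If $j=0$, then~\eqref{main} gives $\mathcal L=O_P(\sqrt n\,t_n^{1+\ep})+o_P(1)$, and $\sqrt n\,t_n^{1+\ep}=(z_n/n^{\gamma_0(r)})^{1+\ep}\to0$.

If $j\ge1$ and $r\le1$, then \eqref{main}, \eqref{err} and~\eqref{e1} give
\[
\mathcal L=O_P\bigl(\sqrt n\,t_n^{1+r}+z_n^2n^{-r/2}\bigr)+o_P(1)=o_P(1).
\]

Let $j\ge1$ and $r>1$. On the interval $|v-e|\le Ct_n$ the oscillation of $Q'$ is $O(t_n^{(r\wedge2)-1})$. By~\eqref{osc}, that of $Z$ is $O_P(\sqrt{t_n/n})$. So~\eqref{star} gives
\[
\mathcal L=O_P\bigl(\sqrt n\,t_n^{1+(r\wedge2)}+\sqrt n\,t_n^{5/2}\bigr)+o_P(1).
\]
This is $o_P(1)$ when $r\le3$, which proves all assertions about the bootstrap.

It remains to treat $j\ge1$ and $r>3$. Put $\ell=n^{-1/(2r-1)}$. Let $\hat Q_e$ be the polynomial of degree at most $q=\lceil r\rceil-1$ that interpolates $F_n^{-1}$ at $e,e+\ell,\dots,e+q\ell$, and let $f_e=F_n^{-1}-\hat Q_e$. Put $\hat\si=\si_n(F_n)$ and
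\[
\hat v_e=e+\frac t{\hat\si}\int_{(a,b)}J(w)(e\wedge w-ew)\,dF_n^{-1}(w).
\]
Let $\hat u_e=e$ if $j=1$ and $\hat u_e=\hat v_e$ if $j=2$. The \emph{corrected bootstrap} is
\begin{equation}\label{corr}
\hat p_n(x)=p_n^{(j)}(F_n,x)\exp\Bigl\{\frac{nt}{\hat\si}\sum_eJ_e\int_e^{\hat v_e}[f_e(v)-f_e(\hat u_e)]\,dv\Bigr\},\qquad t=\frac x{\sqrt n}.
\end{equation}
The exponential factor is omitted when it is undefined.

Put $\bar t=n^{\gamma(r)-1/2}=(\ell/n)^{1/6}$. Then $n^{-1/5}\le\bar t\le\ell$ and $t_n=o(\bar t)$. Split $f_e=(F_n^{-1}-Q)+(Q-\hat Q_e)$. The proof of~\eqref{e4}, with $H=\la$ and an arbitrary level $v$ in place of $e$, gives
\begin{equation}\label{bk}
\sup_{|v-e|\le\eta/4}\bigl|(F_n^{-1}-Q)(v)+(Q'Z)(v)\bigr|=O_P(n^{-2/3}).
\end{equation}
The integral in the definition of $\hat v_e$ equals $\int(e\wedge\Ga_n-e\Ga_n)\,d\rho_{\Ga_n}$ when $\Ga_n$ is regular. So Lemma~\ref{lem1} and~\eqref{fix} give $\hat\si-\si=O_P(n^{-1/2})$ and $\hat v_e-v_e=O_P(\bar t^{\,2})$. By~\eqref{osc} and a union bound, the largest oscillation of $Z$ on an interval of length $O(\bar t^{\,2})$ is $O_P(\bar t\,n^{-1/2}\log n)$. Comparing with~\eqref{star}, we see that the part $F_n^{-1}-Q$ contributes
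\[
-\mathcal L+O_P\bigl(\sqrt n\,\bar t^{\,3}\log n+n^{1/3}\,\bar t^{\,2}\bigr)+o_P(1)=-\mathcal L+o_P(1)
\]
to the exponent in~\eqref{corr}. Here we used $\gamma(r)<1/3$.

By \eqref{bk} and~\eqref{osc}, the oscillation of $F_n^{-1}-Q$ on $[e,e+q\ell]$ is $O_P(\sqrt{\ell/n})$. Interpolation is linear and reproduces the Taylor polynomial of $Q$ of degree $q$. Hence
\[
\sup_{|v-e|\le\ell}|\hat Q_e'(v)-Q'(v)|=O(\ell^{r-1})+O_P\bigl((n\ell)^{-1/2}\bigr)=O_P\bigl((n\ell)^{-1/2}\bigr).
\]
Since $|\hat v_e-e|=O_P(t_n)=o_P(\ell)$, the part $Q-\hat Q_e$ contributes
\[
O_P\bigl(nt_n^3(n\ell)^{-1/2}\bigr)=O_P\bigl((t_n/\bar t)^3\bigr)=o_P(1).
\]
Thus $\log(\hat p_n(x)/p_n^{(j)}(F,x))=o_P(1)$, as required. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm2}.} Let $x=cn^{\gamma_j(r)}$. For every sufficiently small $c>0$ we construct $F$ and a smooth d.f.\ $\Ga=\la+Z$, both depending on $n$, such that
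\begin{equation}\label{two}
\int(Z')^2\,d\la=O(1/n),\qquad\liminf_{n\to\infty}\Bigl|\log\frac{\pi(\Ga)}{\pi(\la)}\Bigr|>0 .
\end{equation}
Moreover $F,F_\Ga\in\cF_r(B_0)$ for large $n$, with $B_0$ independent of $c$.

This suffices, by Le Cam's two-point argument. The first relation in~\eqref{two} and the Schwarz inequality give $\PP_{F_\Ga}(\mathcal A)=O(\PP_F(\mathcal A)^{1/2})$ for every event $\mathcal A$ determined by the sample. So an estimator whose ratio to $\pi(\la)$ tends to $1$ in probability under $F$ has the same property under $F_\Ga$. By the second relation, its ratio to $\pi(\Ga)$ does not tend to $1$ under $F_\Ga$. The argument works along any subsequence, in particular along one on which $z_n/n^{\gamma_j(r)}$ stays away from zero. Note also that the first relation in~\eqref{two} makes $\Ga$ regular, again by the Schwarz inequality.

Choose a nondecreasing $Q_0\in C^\infty[0,1]$ such that $Q_0'=1$ on an open interval $\mathcal I_0\ni\alpha$, and such that $Q_0'$ is supported in a subinterval of $U_\alpha$ on which $J$ has no zeros. Let $\si_0$ and $g_0$ be $\si$ and $g$ for this quantile function. Then $\si_0$ and $g_0(a)$ have nonzero limits. Let $f\in C^\infty$ have compact support in $\mathcal I_0$, with $0\le f\le1$ and $f=1$ near $\alpha$. Let $\Theta\in C^\infty(\mathbb R)$ be nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put
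\[
Q_{u,h}(v)=Q_0(v)+\sgn(h)\,|h|^r\,\Theta\bigl((v-u)/h\bigr),\qquad0<|h|\le1 .
\]
The measure $dQ_{u,h}$ is $dQ_0$ plus a mass $|h|^r$ on the middle third of the segment from $u$ to $u+h$. This changes $\si$ and $g$ by $O(|h|^r)$ as $h\to0$. The $C^r$ norm of $Q_{u,h}$ is bounded uniformly in $u$ and $h$.

In each case below $F^{-1}=Q$ is either $Q_0$, or $Q_{u,h}$ with $u\to\alpha$ and $h\to0$. Also $\|Z'\|\to0$, and for large $n$ the $C^r$ norm of $Z$ is below a fixed constant. By the chain rule, $Q$ and $Q\circ\Ga^{-1}$ then lie in a fixed $C^r$ ball, which gives $B_0$. Since $Q$ is constant near $b$, only $e=a$ contributes to \eqref{main} and~\eqref{star}. Denote by $\mathcal L$ the logarithm in~\eqref{two}.

\smallskip
\noindent{\bf Case 1.} Either $j=0$ and $r<1$, or $j\ge1$ and $1<r\le3/2$. Here $\sqrt n\,t^{1+r}=c^{1+r}$. Take $h=tg_0(a)$, $Q=Q_{a,h}$ and $Z=n^{-1/2}f$. By~\eqref{fix}, $v_a-a=h(1+o(1))$, so the added mass lies strictly between $a$ and $v_a$. For $j=0$ the bracket in~\eqref{main} is $n^{-1/2}(\sgn(h)|h|^r+O(t))$. For $j\ge1$ we have $Q'(u_a)=1$, and the integral in~\eqref{star} equals $n^{-1/2}\sgn(h)|h|^r$. In both situations
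\[
|\mathcal L|=c^{1+r}|J(a)|\,|g_0(a)|^r/\si_0+o(1).
\]

\noindent{\bf Case 2.} $j=0$ and $r\ge1$. Take $Q=Q_0$ and $Z=n^{-1/2}f$. By~\eqref{main},
\[
\mathcal L=\frac{c^2}{\si_0}\Bigl[J(a)g_0(a)-\int f\,d\chi\Bigr]+o(1).
\]
Here $\chi$ is Lipschitz, uniformly in $n$. So the bracket stays away from zero if $f$ is chosen with sufficiently small support.

\smallskip
\noindent{\bf Case 3.} $j\ge1$ and $r>3/2$. Put $\ell=n^{-1/(2(r\vee3)-1)}$, so that $t=c(\ell/n)^{1/6}\le c\ell$. Let $\varphi\in C^\infty(\mathbb R)$ have compact support, with $\varphi(y)=y$ on $[-1,1]$. Take $Q=Q_0$ and
\[
Z(v)=\sqrt{\ell/n}\ \varphi\bigl((v-a)/\ell\bigr).
\]
Then $\int(Z')^2d\la=O(1/n)$, and the $C^r$ norm of $Z$ is $O(n^{-1/2}\ell^{1/2-r})=O(1)$. For small $c$ we have $|v_a-a|\le\ell$. So $Z$ is linear between $a$ and $v_a$, with slope $(n\ell)^{-1/2}$. By~\eqref{star},
\[
|\mathcal L|=\frac{nt}{\si_0}\,|J(a)|\,\frac{(v_a-a)^2}{2\sqrt{n\ell}}+o(1)=\frac{c^3|J(a)|\,g_0(a)^2}{2\si_0}+o(1).
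\]

\noindent{\bf Case 4.} $j\ge1$ and $r\le1$. Let $c\le1$ and $w=Kn^{-1/2}$, where $K$ will be chosen large. Take
\[
u=a+\iota tg_0(a),\qquad Q=Q_{u,w},\qquad Z=-wf .
\]
Here $t^{1+r}\le n^{-1/2}$ and $tw^r=o(n^{-1/2})$. So~\eqref{fix} gives $|u_a-u|\le Cn^{-1/2}$ for large $n$, with $C$ independent of $K$. If $K$ is large, then $|u_a-u|\le w/4$.

The point $v_a(\Ga)$ for $j=1$, and by~\eqref{hg} the point $v_a(H_\Ga)$ for $j=2$, equals $u_a+w(1+o(1))$. All the added mass lies between $u_a$ and this point. Therefore
\[
Y_j=J(a)g(a)\bigl[w^r+w(1+o(1))\bigr],\qquad
\int_a^{v_a}Z\,dQ=-w\,tg(a)(1+o(1))+O(w^{1+r}).
\]
Since $w=o(t)$, the main term in~\eqref{main} equals $c^2K^rJ(a)g_0(a)/\si_0+o(1)$. For small $c$ the error is at most $C_*c^2+o(1)$, where $C_*$ does not depend on $K$. A sufficiently large $K$ thus gives~\eqref{two}.

The four cases cover all $j$ and $r$. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm3}.} Here $t=cn^{-1/5}$, so $nt^5=c^5$. Since $r>3/2$, we have $\sqrt n\,t^{1+(r\wedge2)}\to0$. Thus $Q'$ may be replaced with $Q'(e)$ in~\eqref{star}. For $K$-regular $\Ga$ this gives
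\begin{equation}\label{xi}
\log\frac{\pi(\Ga)}{\pi(\la)}=n\int\xi_n\,dZ+o(1),\qquad
\xi_n(y)=\frac t\si\sum_eJ_e\,Q'(e)\int_e^{v_e}\bigl(\one_{\{y\le v\}}-\one_{\{y\le u_e\}}\bigr)\,dv .
\end{equation}
As a function of $y$, the last integral vanishes outside the segment between $e$ and $v_e$. On this segment its absolute value is linear and runs between $0$ and $|v_e-e|$. Its square therefore has integral $|v_e-e|^3/3$.

\smallskip
\noindent{\bf Proof of (a).} We apply~\eqref{xi} with $F^{(n)}$ as the underlying distribution. The quantile functions of $F^{(n)}$ converge to $F^{-1}$ at its continuity points. By the Arzel\`a--Ascoli theorem their derivatives converge uniformly on $U_\alpha\cup U_{1-\beta}$. Hence $\si$, $g(e)$ and $Q'(e)$ converge to the corresponding quantities in the definition of $V(F)$. Using~\eqref{fix}, we obtain
\[
n\int\xi_n^2\,d\la\to c^5V(F),\qquad n\Bigl(\int\xi_n\,d\la\Bigr)^2=O(nt^6)\to0,\qquad\|\xi_n\|=O(t^2).
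\]
For $\Ga=\Ga_n$ the main term in~\eqref{xi} is $\sum_{i=1}^n[\xi_n(U_i)-\EE\xi_n(U_i)]$. Lindeberg's theorem now gives (a).

\smallskip
\noindent{\bf Proof of (b).} We use the H\'ajek--Le Cam theorem in the following form (van der Vaart and Wellner~\cite{vw}, Theorem~3.11.5). Suppose that, for every real $s$, the log-likelihood ratio of $\PP_{n,s}$ to $\PP_{n,0}$ equals $sN_n-s^2/2+o_P(1)$, where $N_n\Rightarrow N\sim N(0,1)$ under $\PP_{n,0}$. Suppose that real parameters satisfy $\vartheta_n(s)-\vartheta_n(0)\to s\varkappa$. Then for all estimators $\hat\vartheta_n$
\begin{equation}\label{lam}
\sup_{\mathcal S\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{s\in\mathcal S}\PP_{n,s}\{|\hat\vartheta_n-\vartheta_n(s)|>y\}\ge\PP\{|\varkappa N|>y\}.
\end{equation}

Take two fixed compactly supported functions $\varphi_a,\varphi_b\in C^\infty(\mathbb R)$ with $\sum_e\int(\varphi_e')^2=1$. Put
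\[
\Ga^s=\la+sZ,\qquad Z(v)=\sqrt{t/n}\,\sum_e\varphi_e\bigl((v-e)/t\bigr).
\]
Then $n\int(Z')^2d\la=1$ and $\|Z'\|\to0$. Expanding $\sum_i\log(1+sZ'(U_i))$ shows that the experiments $(\Ga^s)^{\otimes n}$ have likelihood ratios of the required form. A sample from $F_{\Ga^s}$ is the image under $F^{-1}$ of a sample from $\Ga^s$, so $\log\hat p_n$ is an estimator in these experiments.

The $C^r$ norm of $Z$ is $O(n^{(r-3)/5})$, which tends to zero because $r<3$. Each $\Ga^s$ maps $U_\alpha$ and $U_{1-\beta}$ onto themselves. By the chain rule and the assumption $B'<B$, for fixed $s$ we have $F_{\Ga^s}\in\mathcal O\cap\cF_r(B)$ when $n$ is large.

The functions $y\mapsto t^{-2}\xi_n(e+ty)$ converge boundedly and a.e.\ to functions $\xi^e$ with $\sum_e\int(\xi^e)^2=V(F)$. By~\eqref{xi}, the parameters $\vartheta_n(s)=\log p_n^{(j)}(F_{\Ga^s},x_n)$ satisfy
\[
\vartheta_n(s)-\vartheta_n(0)\to s\varkappa,\qquad\varkappa=c^{5/2}\sum_e\int\xi^e\varphi_e' .
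\]
Derivatives of smooth compactly supported functions are dense in $L^2(\mathbb R)$. So $\varkappa^2$ can be made arbitrarily close to $c^5V(F)$, and (b) follows from~\eqref{lam}. \qed

\end{document}
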